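\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper,text={6.0in,9.0in},centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\spmv}{\textsc{spmv}}
\newcommand{\preco}{\textsc{prec}}
\newcommand{\axpy}{\textsc{axpy}}
\newcommand{\dotpr}{\textsc{dotpr}}
\newcommand{\Dr}{\Delta^r}
\newcommand{\Ds}{\Delta^s}
\newcommand{\Dy}{\Delta^y}
\newcommand{\nA}{\|A\|}

\begin{document}

\begin{frontmatter}
\title{\textbf{A pipelined BiCGStab method with one hidden reduction and no propagation of rounding errors in the residual gap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pipelined BiCGStab method overlaps global reductions with matrix-vector products. Cools showed that its local rounding errors reach the residual gap through products of recurrence coefficients that span the whole run. This work removes the propagation. We give a method that equals preconditioned BiCGStab in exact arithmetic and uses two matrix-vector products, two preconditioner applications and a single, overlapped reduction per iteration. It needs two applications of the transposed operator at start-up. In the standard floating point model, and in the absence of breakdown, each increment of its residual gap is bounded by quantities from two consecutive iterations. An optional safeguard costs one more product in the iterations where it is triggered. It yields a gap bound that is linear in the iteration count and in the largest iterate norm, whatever the computed coefficients are. On a family of well conditioned systems, the worst-case first-order gap is exponential in the iteration count for pipelined BiCGStab and at most linear for the new method. Finally, without the transpose, a local gap bound holds for a fully overlapped scheme with three products per iteration, whereas the natural class of fully overlapped two-product schemes has unbounded memory. The results concern the residual gap and the accuracy of the recurrences; convergence in finite precision is not claimed.
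\end{abstract}
\end{frontmatter}

\section{Introduction}

Krylov subspace methods solve a sparse nonsingular system $Ax=b$ of order $N$ using matrix-vector products (\spmv), preconditioner applications (\preco), vector updates (\axpy) and dot-products (\dotpr). For unsymmetric $A$, the BiCGStab method \cite{vdv92} is a common choice. On a distributed memory machine its dot-products require three global reductions per iteration, and these limit scalability.

Several reformulations address this cost. Yang and Brent \cite{yb02} merge the reductions into one by precomputing $A^Tr_0$, but do not overlap it with an \spmv. The reordered method of Krasnopolsky hides two reductions behind the preconditioner, see \cite{kra19}. Following pipelined CG \cite{gv14}, the p-BiCGStab method of Cools and Vanroose \cite{cv17} hides each of its two reductions behind one \spmv~and one \preco. Huynh and Suito \cite{hs21} hide a single reduction in the related BiCGSafe method.

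These gains can cost accuracy. The attainable accuracy is governed by the gap between the true and the recursively computed residual. In classic BiCGStab this gap is a sum of local rounding errors \cite{gre97,sv96}. Cools \cite{cools18} derived the gap for p-BiCGStab and found that each local error is multiplied by sums of products of the coefficients of all later iterations; see \cite{crstt18} for CG. The remedies in use for BiCGStab-type methods are residual replacement \cite{sv96,vy00,cools18,hs21}, which is triggered periodically or heuristically, and more accurate dot-products \cite{hai24}. For pipelined CG, Chen and Carson \cite{cc20} reduce the propagation by recomputing a vector with an additional \spmv, and Cools, Cornelis and Vanroose \cite{ccv19} do so by changing the basis recurrences. We know of no earlier formulation of BiCGStab that hides all its reductions behind \spmv s and is proved to be free of this propagation.

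The present work gives such a formulation, called sp-BiCGStab (single-reduction pipelined BiCGStab). It uses as many \spmv s as p-BiCGStab, and fewer reductions and \axpy s. Its start-up applies $A^T$ and the transposed preconditioner twice each. The main result, Theorem~\ref{thm:main}, bounds its residual gap by a plain sum of local terms. With a safeguard that adds one \spmv~in the iterations where it is triggered, the theorem also gives a bound that does not involve the recurrence coefficients at all.

Some ingredients are known. Fixing the coefficient $\beta$ by an orthogonality condition on an intermediate direction comes from the IDR formulation of BiCGStab \cite{ssg10,as12}. A stored transposed product with the shadow vector is used in \cite{yb02,aai14}. Updating the residual by multiplying the solution increment explicitly, as our safeguard does, is the device of Aihara, Abe and Ishiwata \cite{aai14}. Our contribution is a schedule in which the one reduction is overlapped while every product entering the residual is at most one iteration old, together with its analysis.

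The paper is organized as follows. Section~\ref{sec:classic} fixes the error model and recalls the known gap expressions. Section~\ref{sec:new} presents the method and proves the main results. Section~\ref{sec:comparison} compares it with p-BiCGStab on a family of examples. Section~\ref{sec:transpose} treats the case in which the transpose is unavailable, and Section~\ref{sec:conclusions} concludes.

\section{The residual gap in classic and pipelined BiCGStab} \label{sec:classic}

All data are real and $\|\cdot\|$ is the 2-norm. We use the standard model $\fl(\xi\circ\xi')=(\xi\circ\xi')(1+\delta)$ with $|\delta|\le\epsilon$, without overflow or underflow \cite{hig02}. Let $\eta$ satisfy $3\epsilon\le\eta\le1/100$ and
\begin{equation} \label{eq:mv}
\|\fl(Aw)-Aw\|\le\eta\,\nA\,\|w\| .
\end{equation}
If $A$ has at most $\mu$ nonzeros per row, $\eta=3\mu\sqrt N\epsilon$ satisfies \eqref{eq:mv}. For vector updates the model gives
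\begin{equation} \label{eq:axpy}
\begin{aligned}
\|\fl(w+\xi'w')-(w+\xi'w')\|&\le\epsilon\|w\|+\eta\|\xi'w'\|,\\
\|\fl(\xi w+\xi'w')-(\xi w+\xi'w')\|&\le\eta\,(\|\xi w\|+\|\xi'w'\|).
\end{aligned}
\end{equation}
Computed quantities carry a bar. No terms of order $\epsilon^2$ are dropped in our bounds.

\subsection{The classic BiCGStab method}

Let $M^{-1}$ be the preconditioner and $B:=AM^{-1}$. Starting from $p_0=r_0=b-Ax_0$, BiCGStab computes
\begin{equation} \label{eq:classic}
\begin{gathered}
g_i=M^{-1}p_i,\qquad s_i=Ag_i,\qquad q_i=r_i-\alpha_is_i,\qquad u_i=M^{-1}q_i,\qquad y_i=Au_i,\\
x_{i+1}=x_i+\alpha_ig_i+\omega_iu_i,\qquad r_{i+1}=q_i-\omega_iy_i,\qquad p_{i+1}=r_{i+1}+\beta_{i+1}(p_i-\omega_is_i).
\end{gathered}
\end{equation}
With $\rho_i=(r_0,r_i)$ and $\sigma_i=(r_0,s_i)$, the coefficients are $\alpha_i=\rho_i/\sigma_i$, $\omega_i=(q_i,y_i)/(y_i,y_i)$ and $\beta_{i+1}=(\alpha_i/\omega_i)\rho_{i+1}/\rho_i$. Iteration $i$ breaks down if one of $\rho_i$, $\sigma_i$, $y_i$, $\omega_i$ vanishes.

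Since $(r_0,q_i)=0$, we have $\rho_{i+1}=-\omega_i(r_0,y_i)$, and so $\beta_{i+1}=-(r_0,y_i)/\sigma_i$. In terms of the intermediate direction $d_i:=q_i+\beta_{i+1}p_i$, the coefficients $\alpha_i$, $\beta_{i+1}$ and $\omega_i$ are therefore determined by
\begin{equation} \label{eq:orth}
(r_0,q_i)=0,\qquad (r_0,Bd_i)=0,\qquad (y_i,r_{i+1})=0,
\end{equation}
and $p_{i+1}=(I-\omega_iB)d_i$.

The residual gap is $\Dr_i:=(b-A\bar x_i)-\bar r_i$. By \eqref{eq:mv} and one subtraction,
\begin{equation} \label{eq:gap0}
\|\Dr_0\|\le2\eta\nA\|\bar x_0\|+\epsilon\|b\|.
\end{equation}
For \eqref{eq:classic} the increment $\Dr_{i+1}-\Dr_i$ consists of the rounding errors of iteration $i$ alone \cite[Section 2]{cools18}. Their size is of the order
\begin{equation} \label{eq:classicgap}
\eta\nA\left(\|\bar\alpha_i\bar g_i\|+\|\bar\omega_i\bar u_i\|\right)+\epsilon\nA\|\bar x_i\|+\epsilon\|\bar r_i\|.
\end{equation}

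\subsection{The p-BiCGStab method}

In p-BiCGStab \cite[Algorithm 2]{cools18} the vectors $g_i,s_i,u_i,y_i$ are obtained from recurrences, as are $k_i=M^{-1}r_i$, $\ell_i=M^{-1}s_i$, $w_i=Ak_i$ and $z_i=A\ell_i$. Put $\Ds_i=A\bar g_i-\bar s_i$, $\Delta^w_i=A\bar k_i-\bar w_i$ and $\Delta^z_i=A\bar\ell_i-\bar z_i$. Cools \cite[Section 3.2]{cools18} shows that, up to local errors,
\begin{equation} \label{eq:cools}
\begin{aligned}
\Dr_{i+1}&=\Dr_i-\bar\alpha_i\Ds_i-\bar\omega_i\Delta^w_i+\bar\omega_i\bar\alpha_i\Delta^z_i, &
\Delta^w_{i+1}&=\Delta^w_i-\bar\alpha_i\Delta^z_i,\\
\Ds_i&=\Delta^w_i+\bar\beta_i\Ds_{i-1}-\bar\beta_i\bar\omega_{i-1}\Delta^z_{i-1}, &
\Delta^z_i&=\bar\beta_i\Delta^z_{i-1}.
\end{aligned}
\end{equation}
An error made in iteration $j$ thus contributes to all later increments of the gap, with weights that contain $\bar\beta_{j+1}\cdots\bar\beta_i$. Our aim is to return to a bound of the form \eqref{eq:classicgap} without giving up the overlap.

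\section{Stability analysis for the single-reduction pipelined BiCGStab method} \label{sec:new}

\subsection{The algorithm}

We apply $B$ to $d_i$ and then to the result $e_i=Bd_i$. The second product does not involve $\omega_i$, so it can overlap the reduction that produces $\omega_i$. The two products needed by \eqref{eq:classic} are then recovered as
\[
s_i=e_{i-1}-\omega_{i-1}Be_{i-1},\qquad y_i=e_i-\beta_{i+1}s_i .
\]
Neither formula refers to $s_{i-1}$ or $y_{i-1}$, and this is what stops the propagation. To form $d_i$ we need $\alpha_i$ and $\beta_{i+1}$ in advance. The previous reduction supplies both if the vectors $a_j=(B^T)^jr_0$, $j=0,1,2$, are stored. The result is Algorithm~\ref{alg:sp}.

To treat $i=0$ like the other iterations, we put $d_{-1}=p_0$, $h_{-1}=g_0$, $e_{-1}=s_0$, $c_{-1}=f_{-1}=0$ and $\omega_{-1}=0$. The analysis and the optional safeguard use the quantities
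\begin{equation} \label{eq:E}
\begin{gathered}
G_i:=\|\bar h_{i-1}\|+|\bar\omega_{i-1}|\,\|\bar c_{i-1}\|,\qquad
U_i:=\|\bar h_i\|+|\bar\beta_{i+1}|\,G_i,\\
E_i:=|\bar\alpha_i|\,G_i+|\bar\omega_i|\,U_i,\qquad X_i:=\max_{j\le i}\|\bar x_j\|.
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{\textbf{: Preconditioned sp-BiCGStab} with threshold $\tau\in[1,\infty]$. For $\tau=\infty$ the safeguard is switched off. For $\tau<\infty$ the norms of $h_i$, $c_{i-1}$ and $x_i$ are added to the reduction, so that \eqref{eq:E} can be evaluated after it.}
\label{alg:sp}
\begin{algorithmic}[1]
\State $r_0:=b-Ax_0$; \ $p_0:=r_0$; \ $g_0:=M^{-1}p_0$; \ $s_0:=Ag_0$
\State $a_0:=r_0$; \ $a_1:=M^{-T}A^Ta_0$; \ $a_2:=M^{-T}A^Ta_1$
\State $\rho_0:=(a_0,r_0)$; \ $\sigma_0:=(a_0,s_0)$; \ $\rho'_0:=(a_1,r_0)$; \ $\sigma'_0:=(a_1,s_0)$
\For{$i=0,1,2,\dots$}
\State $\alpha_i:=\rho_i/\sigma_i$; \ $\beta_{i+1}:=(\alpha_i\sigma'_i-\rho'_i)/\sigma_i$
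\State $q_i:=r_i-\alpha_is_i$; \ $d_i:=q_i+\beta_{i+1}p_i$
\State $h_i:=M^{-1}d_i$; \ $e_i:=Ah_i$
\State $u_i:=h_i-\beta_{i+1}g_i$; \ $y_i:=e_i-\beta_{i+1}s_i$
\State \textbf{begin reduction} $(q_i,y_i)$; $(y_i,y_i)$; $(a_0,q_i)$; $(a_0,y_i)$; $(a_1,y_i)$; $(a_0,e_i)$; $(a_1,e_i)$; $(a_2,e_i)$
\State \quad $c_i:=M^{-1}e_i$; \ $f_i:=Ac_i$
\State \textbf{end reduction}
\State $\omega_i:=(q_i,y_i)/(y_i,y_i)$; \ $v_i:=\alpha_ig_i+\omega_iu_i$; \ $x_{i+1}:=x_i+v_i$
\If{$\tau<\infty$ and $E_i>\tau X_i$}
\State $r_{i+1}:=r_i-Av_i$ \Comment{safeguarded step}
\Else
\State $r_{i+1}:=q_i-\omega_iy_i$ \Comment{ordinary step}
\EndIf
\State $p_{i+1}:=d_i-\omega_ie_i$; \ $g_{i+1}:=h_i-\omega_ic_i$; \ $s_{i+1}:=e_i-\omega_if_i$
\State $\rho_{i+1}:=(a_0,q_i)-\omega_i(a_0,y_i)$; \ $\rho'_{i+1}:=(a_0,y_i)-\omega_i(a_1,y_i)$
\State $\sigma_{i+1}:=(a_0,e_i)-\omega_i(a_1,e_i)$; \ $\sigma'_{i+1}:=(a_1,e_i)-\omega_i(a_2,e_i)$
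\EndFor
\end{algorithmic}
\end{algorithm}

Table~\ref{tab:cost} lists the costs. In the timing model used there, an ordinary iteration is never slower than a p-BiCGStab iteration, and it is up to twice as fast when latency dominates. A safeguarded step adds one \spmv, but no \preco~and no reduction.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Method & \spmv+\preco & \axpy & \dotpr & Reductions & Time\\
\hline
BiCGStab & 2 & 6 & 4 & 3, blocking & $2t_{\rm mv}+3t_{\rm red}$\\
p-BiCGStab & 2 & 18 & 6 & 2, overlapped & $2\max(t_{\rm mv},t_{\rm red})$\\
sp-BiCGStab, $\tau=\infty$ & 2 & 10 & 8 & 1, overlapped & $t_{\rm mv}+\max(t_{\rm mv},t_{\rm red})$\\
\hline
\end{tabular}
\caption{Cost per iteration. Here $t_{\rm mv}$ is the time for one \spmv~and one \preco, and $t_{\rm red}$ is the time for one reduction. Local vector work and the convergence test are left out of the time.}
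\label{tab:cost}
\end{table}

\begin{proposition} \label{prop:exact}
(a) Let $r_i$ and $d_{i-1}$ be arbitrary vectors, and give the coefficients $\alpha,\beta,\omega$ arbitrary values. Evaluate the other statements of Algorithm~\ref{alg:sp} exactly, from $h_{i-1}=M^{-1}d_{i-1}$ onward. Then all relations \eqref{eq:classic} of iteration $i$ hold, for either kind of step, and
\begin{equation} \label{eq:scalars}
\begin{aligned}
\rho_{i+1}&=(a_0,r_{i+1}), & \sigma_{i+1}&=(a_0,s_{i+1})=(a_1,p_{i+1}),\\
\rho'_{i+1}&=(a_1,r_{i+1}), & \sigma'_{i+1}&=(a_1,s_{i+1}).
\end{aligned}
\end{equation}
(b) In exact arithmetic, Algorithm~\ref{alg:sp} produces the iterates and coefficients of BiCGStab for as long as the latter does not break down.
\end{proposition}

\begin{proof}
(a) From $p_i=d_{i-1}-\omega_{i-1}e_{i-1}$ we get $M^{-1}p_i=h_{i-1}-\omega_{i-1}c_{i-1}=g_i$ and $Ag_i=s_i$. Next, $u_i=M^{-1}(d_i-\beta_{i+1}p_i)=M^{-1}q_i$ and $Au_i=y_i$. Hence $r_i-Av_i=q_i-\omega_iy_i$, so the two kinds of step agree. Substituting $d_i=q_i+\beta_{i+1}p_i$ and $e_i=y_i+\beta_{i+1}s_i$ into $p_{i+1}=d_i-\omega_ie_i$ gives the last relation in \eqref{eq:classic}. Finally, \eqref{eq:scalars} follows from $(a_{j+1},w)=(a_j,Bw)$, $y_i=Bq_i$ and $s_{i+1}=Bp_{i+1}=e_i-\omega_iBe_i$.

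(b) By \eqref{eq:scalars}, which also holds at index $0$, the algorithm computes $\alpha_i=(r_0,r_i)/(r_0,s_i)$ and $\beta_{i+1}=-(a_1,q_i)/\sigma_i=-(r_0,y_i)/\sigma_i$. These and $\omega_i$ are the classic coefficients, and the claim follows from (a) by induction.
\end{proof}

\subsection{Local rounding errors in the auxiliary variables}

In this subsection and the next, nothing is assumed about the accuracy of the preconditioner or of the coefficients. The vectors $\bar h_i,\bar c_i$ and the scalars $\bar\alpha_i,\bar\beta_{i+1},\bar\omega_i$ may be arbitrary. We write $\kappa:=1+\eta\le1.01$.

\begin{lemma} \label{lem:aux}
The gaps $\Ds_i:=A\bar g_i-\bar s_i$ and $\Dy_i:=A\bar u_i-\bar y_i$ of Algorithm~\ref{alg:sp} satisfy
\[
\|\Ds_i\|\le3.01\,\eta\nA G_i,\qquad\|\Dy_i\|\le5.05\,\eta\nA U_i .
\]
Moreover $\|\bar g_i\|\le\kappa G_i$, $\|\bar s_i\|\le\kappa^2\nA G_i$, $\|\bar u_i\|\le\kappa^2U_i$ and $\|\bar y_i\|\le\kappa^3\nA U_i$.
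\end{lemma}

\begin{proof}
By \eqref{eq:mv}, $\|\bar e_j\|\le\kappa\nA\|\bar h_j\|$ and $\|\bar f_j\|\le\kappa\nA\|\bar c_j\|$. By \eqref{eq:axpy},
\begin{align*}
\bar g_i&=\bar h_{i-1}-\bar\omega_{i-1}\bar c_{i-1}+\delta^g_i, & \|\delta^g_i\|&\le\eta G_i,\\
\bar s_i&=\bar e_{i-1}-\bar\omega_{i-1}\bar f_{i-1}+\delta^s_i, & \|\delta^s_i\|&\le\kappa\eta\nA G_i .
\end{align*}
This gives the bounds on $\|\bar g_i\|$ and $\|\bar s_i\|$. It also gives
\[
\Ds_i=(A\bar h_{i-1}-\bar e_{i-1})-\bar\omega_{i-1}(A\bar c_{i-1}-\bar f_{i-1})+A\delta^g_i-\delta^s_i ,
\]
so that $\|\Ds_i\|\le(2+\kappa)\eta\nA G_i$. In the same way,
\begin{align*}
\bar u_i&=\bar h_i-\bar\beta_{i+1}\bar g_i+\delta^u_i, & \|\delta^u_i\|&\le\kappa\eta U_i,\\
\bar y_i&=\bar e_i-\bar\beta_{i+1}\bar s_i+\delta^y_i, & \|\delta^y_i\|&\le\kappa^2\eta\nA U_i .
\end{align*}
The bounds on $\|\bar u_i\|$ and $\|\bar y_i\|$ follow, and
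\[
\Dy_i=(A\bar h_i-\bar e_i)-\bar\beta_{i+1}\Ds_i+A\delta^u_i-\delta^y_i .
\]
Therefore $\|\Dy_i\|\le(3.01+\kappa+\kappa^2)\eta\nA U_i$.
\end{proof}

\subsection{The gap between the true and recursively computed residual}

\begin{theorem} \label{thm:main}
Suppose that Algorithm~\ref{alg:sp} completes $n$ iterations without division by zero, in the model of Section~\ref{sec:classic}.

(a) For every $\tau\in[1,\infty]$ and $0\le i<n$,
\begin{equation} \label{eq:main1}
\|\Dr_{i+1}-\Dr_i\|\le8\eta\nA E_i+2\epsilon\nA\|\bar x_{i+1}\|+3\epsilon\|\bar r_i\| .
\end{equation}
Hence $\|\Dr_n\|$ is at most \eqref{eq:gap0} plus the sum of these $n$ terms.

(b) If $\tau<\infty$ and $\max(n,N+7)\,\epsilon\le1/100$, then
\begin{equation} \label{eq:main2}
\|\Dr_n\|\le(n+1)\left(12\,\tau\eta\nA X_n+4\epsilon\|b\|\right).
\end{equation}
Iteration $i$ uses a third \spmv~only if $E_i>0.9\,\tau X_i$.
\end{theorem}

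\begin{proof}
(a) By \eqref{eq:axpy} and Lemma~\ref{lem:aux},
\[
\bar v_i=\bar\alpha_i\bar g_i+\bar\omega_i\bar u_i+\delta^v_i,\qquad\|\delta^v_i\|\le1.03\,\eta E_i,\qquad\|\bar v_i\|\le1.04\,E_i .
\]
Also $\bar x_{i+1}=\bar x_i+\bar v_i+\delta^x_i$ with $\|\delta^x_i\|\le\epsilon\|\bar x_i+\bar v_i\|$. Thus $\|\bar x_i+\bar v_i\|\le\|\bar x_{i+1}\|/(1-\epsilon)$ and $\|\delta^x_i\|\le2\epsilon\|\bar x_{i+1}\|$.

Consider an ordinary step. We have $\bar q_i=\bar r_i-\bar\alpha_i\bar s_i+\delta^q_i$ with
\[
\|\delta^q_i\|\le\epsilon\|\bar r_i\|+1.03\,\eta\nA|\bar\alpha_i|G_i,\qquad\|\bar q_i\|\le\kappa\|\bar r_i\|+\kappa^3\nA|\bar\alpha_i|G_i .
\]
Next, $\bar r_{i+1}=\bar q_i-\bar\omega_i\bar y_i+\delta^r_i$ with
\[
\|\delta^r_i\|\le\epsilon\|\bar q_i\|+\eta\|\bar\omega_i\bar y_i\|\le1.01\,\epsilon\|\bar r_i\|+1.04\,\eta\nA E_i .
\]
Substitution into the definition of the gap yields
\begin{equation} \label{eq:incr}
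\Dr_{i+1}-\Dr_i=-\bar\alpha_i\Ds_i-\bar\omega_i\Dy_i-A\delta^v_i-A\delta^x_i-\delta^q_i-\delta^r_i .
\end{equation}
In the resulting bound, the coefficient of $\eta\nA|\bar\alpha_i|G_i$ is $3.01+1.03+1.03+1.04<8$. The coefficient of $\eta\nA|\bar\omega_i|U_i$ is $5.05+1.03+1.04<8$. This proves \eqref{eq:main1} for an ordinary step.

In a safeguarded step, $\bar r_{i+1}=\bar r_i-A\bar v_i+\delta^r_i$ with
$\|\delta^r_i\|\le\eta\nA\|\bar v_i\|+\epsilon(\|\bar r_i\|+\kappa\nA\|\bar v_i\|)$.
Since $\Dr_{i+1}-\Dr_i=-A\delta^x_i-\delta^r_i$, we obtain
\begin{equation} \label{eq:safe}
\|\Dr_{i+1}-\Dr_i\|\le2\eta\nA\|\bar v_i\|+2\epsilon\nA\|\bar x_{i+1}\|+\epsilon\|\bar r_i\| ,
\end{equation}
which also implies \eqref{eq:main1}.

(b) Both sides of the test $E_i>\tau X_i$ are formed from nonnegative numbers, with at most $N+7$ roundings along any path. Each is therefore computed with relative error below $0.011$. Thus $E_i\le1.1\,\tau X_i$ in an ordinary step, and $E_i>0.9\,\tau X_i$ in a safeguarded step.

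In an ordinary step, the first term of \eqref{eq:main1} is then at most $9\tau\eta\nA X_n$. In a safeguarded step the same holds for the first term of \eqref{eq:safe}, because $\|\bar v_i\|\le\|\bar x_i\|+\|\bar x_i+\bar v_i\|\le2.01X_n$ and $\tau\ge1$. Using $\|\bar r_i\|\le\|b\|+\nA X_n+\|\Dr_i\|$ and $5\epsilon\le2\tau\eta$, we find in both cases
\[
\|\Dr_{i+1}\|\le(1+3\epsilon)\|\Dr_i\|+11\,\tau\eta\nA X_n+3\epsilon\|b\| .
\]
Together with \eqref{eq:gap0} and $(1+3\epsilon)^n\le1.04$, this gives \eqref{eq:main2}.
\end{proof}

Bound \eqref{eq:main1} is the classic expression \eqref{eq:classicgap} with $G_i$ and $U_i$ in place of $\|\bar g_i\|$ and $\|\bar u_i\|$. The difference is easy to describe in exact arithmetic. There $U_i\le\|u_i\|+2|\beta_{i+1}|G_i$ and $|\omega_i\beta_{i+1}|=|\alpha_i\rho_{i+1}/\rho_i|$, so that
\[
E_i\le\left(1+2\left|\frac{\rho_{i+1}}{\rho_i}\right|\right)|\alpha_i|G_i+\|\omega_iu_i\|,\qquad\|g_i\|\le G_i\le\|g_i\|+2\|h_{i-1}\| .
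\]
Thus $E_i$ is much larger than its classic counterpart only if $|\rho_i|$ jumps upward in that iteration, or if the single subtraction forming $g_i$ cancels. Such an event enlarges one term of the sum and is not passed on by the gap recurrence.

Bound \eqref{eq:main2} removes the coefficients altogether. It has the form of Greenbaum's bound for recursively computed residuals \cite{gre97}, and it involves only the iterates $\bar x_j$, not the intermediate vectors $\bar x_j+\bar\alpha_j\bar g_j$. The safeguard is inactive wherever $E_i$ is small relative to the iterates. We do not claim a general bound on the number of safeguarded steps.

\subsection{The remaining recurrence and orthogonality relations} \label{sec:local}

A small residual gap could be forced in any method by overwriting the residual, at the risk of making it inconsistent with the other vectors. We now show that all the relations that define BiCGStab hold up to local errors.

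For this purpose we scale the problem so that $\nA=\|M^{-1}\|=1$. We let $\zeta\in[\eta,1/2]$ be such that products of a vector $w$ with $A$, $M^{-1}$ or their transposes have error at most $\zeta\|w\|$, and dot-products $(w,w')$ have error at most $\zeta\|w\|\|w'\|$. The letter $C$ denotes absolute constants.

\begin{lemma} \label{lem:slp}
Let a vector be computed from inputs of norm at most $R$ by a bounded number of vector updates and products with $A$ or $M^{-1}$. Regard the coefficients as given numbers of modulus at most $K$, where $K\ge1$. Suppose that every path from an input to the output contains at most $m$ multiplications by coefficients. Then the computed and the exact output have norm at most $CK^mR$, and they differ by at most $C\zeta K^mR$.

The same holds, with an extra factor $\|a_0\|$, for a scalar output formed linearly from dot-products of such vectors with $a_0,a_1,a_2$.
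\end{lemma}

\begin{proof}
Use induction on the number of operations. A product with $A$ or $M^{-1}$ preserves both bounds up to the constant. A sum adds the bounds of its terms, and a multiplication by a coefficient multiplies them by $K$. In each case the new rounding error is at most $\zeta$ times the norm bound. For dot-products, use in addition $\|a_j\|\le\|a_0\|$ and $\|\bar a_j-a_j\|\le C\zeta\|a_0\|$, where $a_0:=\bar r_0$.
\end{proof}

\begin{theorem} \label{thm:local}
Under the assumptions of this subsection, let Algorithm~\ref{alg:sp} run with any $\tau$ and without division by zero. Put $R:=\|\bar r_i\|+\|\bar d_{i-1}\|$ and
\[
K:=\max\{1,|\bar\omega_{i-1}|,|\bar\alpha_i|,|\bar\beta_{i+1}|,|\bar\omega_i|,|\bar\alpha_{i+1}|,|\bar\beta_{i+2}|\}.
\]
Then the computed quantities satisfy the relations \eqref{eq:classic} for $g_i,s_i,q_i,u_i,y_i,r_{i+1},p_{i+1}$ with errors of norm at most $C\zeta K^3R$. Moreover,
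\[
|(\bar r_0,\bar q_{i+1})|+|(\bar r_0,B\bar d_{i+1})|\le C\zeta K^4R\,\|\bar r_0\|,\qquad
|(\bar y_i,\bar r_{i+1})|\le C\zeta K^3R\,\|\bar y_i\| .
\]
\end{theorem}

\begin{proof}
Regard $\bar r_i$ and $\bar d_{i-1}$ as the inputs and the computed coefficients as given. Let a tilde denote the values obtained from them in exact arithmetic. Lemma~\ref{lem:slp} applies with the following exponents:
\begin{center}
\begin{tabular}{cl}
$m=1$: & $p_i,\ g_i,\ s_i$;\\
$m=2$: & $q_i,\ d_i,\ h_i,\ e_i,\ c_i,\ f_i,\ u_i,\ y_i$;\\
$m=3$: & $v_i,\ r_{i+1},\ p_{i+1},\ s_{i+1},\ \rho_{i+1},\ \rho'_{i+1},\ \sigma_{i+1},\ \sigma'_{i+1}$;\\
$m=4$: & $q_{i+1},\ d_{i+1}$.
\end{tabular}
\end{center}
The tilde quantities satisfy \eqref{eq:classic} exactly, by Proposition~\ref{prop:exact}(a). Replacing them by the computed ones changes each term of the listed relations by at most $C\zeta K^3R$. This proves the first claim.

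By \eqref{eq:scalars},
\[
(a_0,\tilde q_{i+1})=\tilde\rho_{i+1}-\bar\alpha_{i+1}\tilde\sigma_{i+1},\qquad
(a_0,B\tilde d_{i+1})=\tilde\rho'_{i+1}-\bar\alpha_{i+1}\tilde\sigma'_{i+1}+\bar\beta_{i+2}\tilde\sigma_{i+1}.
\]
Replacing tildes by bars changes each side by at most $C\zeta K^4R\|a_0\|$. By the formulas for $\bar\alpha_{i+1}$ and $\bar\beta_{i+2}$, the right-hand sides then have modulus at most $\epsilon|\bar\rho_{i+1}|$ and $C\epsilon(|\bar\rho'_{i+1}|+|\bar\alpha_{i+1}\bar\sigma'_{i+1}|)$, respectively. Both are at most $C\zeta K^4R\|a_0\|$.

Finally, the formula for $\bar\omega_i$ gives $|(\bar y_i,\bar q_i-\bar\omega_i\bar y_i)|\le C\zeta\|\bar y_i\|\|\bar q_i\|$. By the first claim, $\bar r_{i+1}$ differs from $\bar q_i-\bar\omega_i\bar y_i$ by at most $C\zeta K^3R$, which gives the last bound.
\end{proof}

These bounds are proportional to the current residual and direction, so they shrink when those do. By contrast, the gap $\Delta^w_i$ in \eqref{eq:cools} retains the errors of the first iterations.

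\section{Comparison to the pipelined BiCGStab method} \label{sec:comparison}

The weights in \eqref{eq:cools} by themselves give only an upper bound on the gap. The next theorem shows that the amplification can occur on a well conditioned system on which BiCGStab converges quickly. The input data are regarded as exactly representable.

\begin{theorem} \label{thm:example}
For every $n\ge2$ there is a matrix $A$ of order $N=2n+1$ with $\|I-A\|\le1/20$ and the following properties. Take $b=(1,0,\dots,0)^T$, $x_0=0$ and $M=I$. Then the first $n$ iterations of exact BiCGStab have all coefficients in $(0,2]$, and $\|r_i\|\le2^{-i}$ for $i\le n$. Moreover:

(a) For every $\epsilon$, there is a run of p-BiCGStab without residual replacement, admissible in the standard model and containing one inexact operation, for which $\|\Dr_n\|\ge(2^{n-1}-1)\,\epsilon/1800$.

(b) If $\epsilon$ is sufficiently small, depending on $n$, then every admissible run of Algorithm~\ref{alg:sp} with $\tau=\infty$ satisfies $\|\Dr_n\|\le Cn\epsilon$, with an absolute constant $C$.
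\end{theorem}

\begin{proof}
\emph{The matrix.} Let $\beta_1=\vartheta\in(0,1)$ and $\beta_2=\dots=\beta_n=2$. Let $J=LL^T$, where $L$ is unit lower bidiagonal of order $n+1$ with subdiagonal $\sqrt{\beta_1},\dots,\sqrt{\beta_n}$. By the relation between CG and the Lanczos matrix \cite[Section 6.7]{saad03}, CG applied to $J$ and the first unit vector has coefficients $\alpha_i=1$ and $\beta_i$. Its polynomials are
\[
P_0=D_0=1,\qquad P_{i+1}=P_i-\lambda D_i,\qquad D_{i+1}=P_{i+1}+\beta_{i+1}D_i .
\]
Put $\mathcal M(\psi):=(\psi(J))_{11}$. For $i\le n$, both $\mathcal M(\psi P_i)$ and $\mathcal M(\lambda\psi D_i)$ vanish if $\deg\psi<i$, and both are nonzero if $\deg\psi=i$.

For $k\ge1$, the number $((J-I)^k)_{11}$ is a polynomial in $\vartheta$ that vanishes at $\vartheta=0$. This holds because $(J-I)_{11}=0$ and a closed walk crosses each edge of a path an even number of times. Let $S$ be the lower shift matrix, and set
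\[
A:=I+\delta S+b\gamma^T,\qquad\delta:=1/40,\qquad\gamma_N:=0 .
\]
For $k\le2n$, the entry $((A-I)^k)_{11}$ equals $\delta^{k-1}\gamma_k$ plus a polynomial in $\gamma_1,\dots,\gamma_{k-1}$ without constant term. We can therefore choose $\gamma_1,\dots,\gamma_{2n}$ successively so that
\[
(b,\psi(A)b)=\mathcal M(\psi)\qquad\text{whenever }\deg\psi\le2n .
\]
Each $\gamma_k$ is a polynomial in $\vartheta$ that vanishes at $0$. Fix $\vartheta$ so small that $\|\gamma\|\le1/40$. Then $\|I-A\|\le1/20$.

\emph{The exact iteration.} For any $q\ne0$, the number $\omega=(q,Aq)/\|Aq\|^2$ satisfies
\[
|1-\omega|\le\frac{\|(A-I)q\|}{\|Aq\|}\le\frac1{19},\qquad\|I-\omega A\|\le\frac2{19}.
\]
Let $Q_i=\prod_{j<i}(1-\omega_j\lambda)$. We claim that $r_i=(Q_iP_i)(A)b$ and $p_i=(Q_iD_i)(A)b$ for $i\le n$. Assume this for some $i<n$. The properties of $\mathcal M$ show that $\rho_i,\sigma_i\ne0$, and that \eqref{eq:orth} is solved by $\alpha_i=1$ and the prescribed $\beta_{i+1}$. Also $q_i\ne0$, because $A$ is unreduced Hessenberg and the polynomial of $q_i$ has degree $2i+1<N$. Hence $\omega_i\in[18/19,20/19]$, and the claim holds for $i+1$.

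Let $m_i=\max(\|r_i\|,\|p_i\|)$. Then $\|q_i\|\le2.05\,m_i$ and $\|d_i\|\le4.05\,m_i$. Since $r_{i+1}=(I-\omega_iA)q_i$ and $p_{i+1}=(I-\omega_iA)d_i$, we get $m_{i+1}\le m_i/2$, and so $m_i\le2^{-i}$.

\emph{Part (a).} In p-BiCGStab the vector $g_i$ occurs only in the two statements
\[
g_i:=k_i+\beta_i(g_{i-1}-\omega_{i-1}\ell_{i-1}),\qquad x_{i+1}:=x_i+\alpha_ig_i+\omega_iu_i .
\]
The third entry of $g_1=p_1$ is $\omega_0\delta^2$. Let the final addition that forms this entry have relative error $\epsilon$, and let every other operation be exact. This perturbs $g_1$ by a vector $\delta^g$ of norm $\epsilon\omega_0\delta^2$. It leaves all coefficients and recursive residuals unchanged. Consequently $\bar g_i-g_i=2^{i-1}\delta^g$ for $i\ge1$, and $\bar x_n-x_n=(2^{n-1}-1)\delta^g$. Thus $\Dr_n=-(2^{n-1}-1)A\delta^g$, where
\[
\|A\delta^g\|\ge\frac{19}{20}\cdot\frac{18}{19}\cdot\frac{\epsilon}{1600}\ge\frac{\epsilon}{1800}.
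\]

\emph{Part (b).} The matrix of absolute values of $A$ has norm at most $1.05$, so \eqref{eq:mv} holds with $\eta=3N\epsilon$ for small $\epsilon$. The exact quantities satisfy $E_i\le C2^{-i}$, $\|x_i\|\le3$ and $\|r_i\|\le1$. No exact denominator in the first $n$ iterations vanishes. Hence the computed quantities tend to the exact ones as $\epsilon\to0$, uniformly over all admissible runs. Summing \eqref{eq:main1} gives $\|\Dr_n\|\le C(\eta+n\epsilon)\le Cn\epsilon$.
\end{proof}

Theorem~\ref{thm:example} compares worst-case sensitivities to first order in $\epsilon$. The example has a small coefficient $\beta_1$, and it says nothing about how often such growth occurs in practice.

\section{Pipelining without the transpose} \label{sec:transpose}

Algorithm~\ref{alg:sp} applies $B^T$ twice at start-up. This is no restriction if $A$ and $M$ are symmetric or are available as stored matrices or factors, but it can be one in matrix-free codes. We show that the transpose cannot simply be dropped, and that a third product per iteration can replace it.

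\subsection{Two products per iteration}

Let $M=I$ and $x_0=0$. By a \emph{fully overlapped transpose-free scheme} we mean a deterministic rule that applies $A$ successively to vectors $\varphi_k(A)b$, $k=0,1,2,\dots$, subject to two conditions:
\begin{itemize}
\item[(i)] the polynomial $\varphi_k$ has degree exactly $k$;
\item[(ii)] $\varphi_k$ depends only on the numbers $(A^jb,A^lb)$ with $0\le j,l\le k-1$.
\end{itemize}
Condition (i) says that every product extends the Krylov subspace, so that two products are spent per BiCGStab iteration. Condition (ii) says that the reduction involving the latest product is still in progress when the next product starts. The p-BiCGStab method is such a scheme, with arguments $r_0,w_0,z_0,w_1,z_1,\dots$.

For $2i+2\le N$ and a cyclic vector $b$, the BiCGStab updates have unique expansions
\[
x_{i+1}-x_i=\sum_{k=0}^{2i+1}\xi_{ik}\,\varphi_k(A)b,\qquad r_{i+1}-r_i=-\sum_{k=0}^{2i+1}\xi_{ik}\,A\varphi_k(A)b .
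\]
Thus $\xi_{ik}$ is the weight with which product number $k$ enters the residual update of iteration $i$. In Algorithm~\ref{alg:sp} the arguments are $p_0,d_0,e_0,d_1,e_1,\dots$, and only the last three weights can be nonzero. No scheme satisfying (i) and (ii) has such a bounded memory.

\begin{proposition} \label{prop:memory}
For every fully overlapped transpose-free scheme and every $n$, there is a nonsingular system of order $2n+1$ on which BiCGStab completes $n$ iterations without breakdown and $\xi_{i0}\ne0$ for all $0\le i<n$.
\end{proposition}

\begin{proof}
Let $b$ be the first unit vector. We choose the columns of an unreduced upper Hessenberg matrix $A$ one at a time, and identify each Krylov vector with its polynomial. Let $\Lambda(\psi)$ be the coefficient of $\varphi_0$ in the expansion of $\psi$ in $\varphi_0,\varphi_1,\dots$. The first $k$ columns determine $b,Ab,\dots,A^kb$. By (ii), they determine $\Lambda$ on all polynomials of degree at most $k+1$.

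Suppose that $2i$ columns are fixed, that $r_i$ and $p_i$ have degree exactly $2i$, and that $\rho_i\ne0$ and $\Lambda(r_i)\ne0$. This holds for $i=0$. The value $\Lambda(s_i)=\Lambda(\lambda p_i)$ is already determined. By the choice of column $2i+1$, we can make $s_i=Ap_i$ any vector whose last nonzero entry is in position $2i+2$. In particular, $\alpha_i=\rho_i/(b,s_i)$ can be given any nonzero value. Choose it so that
\[
\Lambda(q_i)=\Lambda(r_i)-\alpha_i\Lambda(s_i)\ne0 .
\]

Now $\Lambda(y_i)=\Lambda(\lambda q_i)$ is determined. Choose column $2i+2$ so that $y_i=Aq_i$ equals $q_i+b$ plus $\chi\ne0$ times the unit vector with index $2i+3$. Since $(b,q_i)=0$, this gives
\[
\omega_i=\frac{\|q_i\|^2}{\|q_i\|^2+1+\chi^2},\qquad\rho_{i+1}=-\omega_i\ne0 .
\]
As $\Lambda(q_i)\ne0$, each of the numbers
\[
\Lambda(r_{i+1})=\Lambda(q_i)-\omega_i\Lambda(y_i),\qquad\xi_{i0}=\alpha_i\Lambda(p_i)+\omega_i\Lambda(q_i)
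\]
vanishes for at most one value of $\omega_i$. Choose $\chi$ to avoid these two values. The vectors $r_{i+1}$ and $p_{i+1}$ have degree exactly $2i+2$, so the induction continues. After $n$ steps the first $2n$ columns are linearly independent, and we choose the last column to make $A$ nonsingular.
\end{proof}

\subsection{Three products per iteration}

The following scheme keeps the two overlapped reductions of p-BiCGStab. It predicts $s_i$ and recomputes it as $\hat s_i$, in the spirit of \cite{cc20}. It starts from $p_0=r_0$, $s_0=Bp_0$ and $\beta_0=0$, with all quantities of negative index equal to zero. Iteration $i$ has four steps.
\begin{enumerate}
\item While reducing $(r_0,r_i)$ and $(r_0,s_i)$, compute $g_i=M^{-1}p_i$, $\hat s_i=Ag_i$, $\ell_i=M^{-1}s_i$ and $z_i=A\ell_i$. Set $\alpha_i=(r_0,r_i)/(r_0,s_i)$.
\item Set $q_i=r_i-\alpha_is_i$ and
\[
u_i=g_i-\beta_i(g_{i-1}-\omega_{i-1}\ell_{i-1})-\alpha_i\ell_i,\qquad
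y_i=\hat s_i-\beta_i(\hat s_{i-1}-\omega_{i-1}z_{i-1})-\alpha_iz_i .
\]
\item While reducing $(q_i,y_i)$, $(y_i,y_i)$ and $(r_0,y_i)$, compute $t_i=AM^{-1}y_i$. Set $\omega_i=(q_i,y_i)/(y_i,y_i)$ and $\beta_{i+1}=-(r_0,y_i)/(r_0,s_i)$.
\item Update $x_{i+1}$, $r_{i+1}$ and $p_{i+1}$ as in \eqref{eq:classic}, and set $s_{i+1}=y_i-\omega_it_i+\beta_{i+1}(\hat s_i-\omega_iz_i)$.
\end{enumerate}

\begin{proposition} \label{prop:three}
In exact arithmetic and without breakdown, this scheme is BiCGStab. Under the assumptions of Section~\ref{sec:local}, and without division by zero,
\[
\|\Dr_{i+1}-\Dr_i\|\le C\zeta\left(K^4R+\|\bar x_i\|\right),
\]
where $K\ge1$ bounds $|\bar\alpha_j|,|\bar\beta_j|,|\bar\omega_j|$ and $R$ bounds $\|\bar r_j\|,\|\bar p_j\|,\|\bar s_j\|$ for $i-2\le j\le i$.
\end{proposition}

\begin{proof}
Let $r_i,p_{i-1},s_{i-1},s_i$ and the coefficients be arbitrary. In particular, we do not assume $s_i=Bp_i$. Since $p_i-\beta_i(p_{i-1}-\omega_{i-1}s_{i-1})=r_i$, exact evaluation gives $u_i=M^{-1}q_i$ and $y_i=Au_i$. Hence
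\[
s_{i+1}=B(q_i-\omega_iy_i)+\beta_{i+1}B(p_i-\omega_is_i)=Bp_{i+1}=Ag_{i+1}.
\]
This proves the equivalence with BiCGStab.

With these four vectors as inputs, Lemma~\ref{lem:slp} applies with $m=2$ to $u_i,y_i$ and with $m=3$ to $g_{i+1},s_{i+1}$. Using it at indices $i$ and $i-1$, we obtain $\|A\bar u_i-\bar y_i\|\le C\zeta K^2R$ and $\|A\bar g_i-\bar s_i\|\le C\zeta K^3R$. For $i=0$ the latter is the error of a single product. As in \eqref{eq:incr}, the increment of the gap consists of these two terms, multiplied by $\bar\omega_i$ and $\bar\alpha_i$, and the rounding errors in the updates of $x$, $q$ and $r$. Those errors are at most $C\zeta(K^3R+\|\bar x_i\|)$.
\end{proof}

\section{Conclusions} \label{sec:conclusions}

The propagation of rounding errors that Cools found in p-BiCGStab is not a necessary cost of hiding communication. Given two transposed applications at start-up, BiCGStab can be run with two products and one overlapped reduction per iteration, and with a residual gap that is a sum of local terms. A safeguard that adds one product when triggered bounds the gap in terms of the iterates alone. Without the transpose, fully overlapped schemes in which every product extends the Krylov subspace have unbounded memory, while three products per iteration suffice for a local bound.

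As in \cite{gre97,cools18}, a bound on the gap becomes a bound on the true residual only once the recursive residual is small. We have not proved that this happens, and BiCGStab can break down or stagnate even in exact arithmetic. No numerical experiments are reported. The frequency of safeguarded steps and the parallel performance on applications remain to be measured.

\end{document}
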